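\documentclass[a4paper,fleqn]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Bfour}{\mathbb{B}_4}
\newcommand{\Sat}{\mathrm{Sat}}
\newcommand{\prob}[2]{\mathcal{P}_{#1}(#2)}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Next}{\mathord{\bigcirc}}
\newcommand{\Ev}{\mathord{\lozenge}}
\newcommand{\Alw}{\mathord{\square}}
\newcommand{\Until}{\mathbin{\mathbf{U}}}
\newcommand{\Rel}{\mathbin{\mathbf{R}}}
\newcommand{\rNext}{\dot{\Next}}
\newcommand{\rEv}{\dot{\Ev}}
\newcommand{\rAlw}{\dot{\Alw}}
\newcommand{\rUntil}{\mathbin{\dot{\mathbf{U}}}}
\newcommand{\rRel}{\mathbin{\dot{\mathbf{R}}}}
\newcommand{\ptime}{\textup{\textsc{PTime}}}
\newcommand{\pspace}{\textup{\textsc{PSpace}}}

\begin{document}

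\title{Model-Checking Robust Probabilistic Temporal Logics\\ via Cayley--Hamilton}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zimmermann proved that, over finite Markov chains with rational probabilities, model-checking is in \ptime{} for robust PCTL and \pspace-complete for robust PCTL$^*$. We derive both upper bounds from one short consequence of the Cayley--Hamilton theorem, without automata theory, graph analysis, or any earlier model-checking algorithm. The lower bound is inherited from PCTL$^*$, as before.
\end{abstract}

\section{Introduction}

An invariant that fails once and an invariant that never holds receive the same truth value in classical temporal logic. The robust semantics of Tabuada and Neider~\cite{TN} tells them apart. It evaluates ``always $p$'' to four bits, which record whether $p$ holds always, from some point on, infinitely often, and at least once.

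Zimmermann~\cite{Z} carried this semantics over to the probabilistic logics PCTL~\cite{HJ} and PCTL$^*$~\cite{ASB}, which are interpreted over finite Markov chains. His main result is that the robust logics, rPCTL and rPCTL$^*$, have the same model-checking complexity as the classical ones: the problem is in \ptime{} for rPCTL and \pspace-complete for rPCTL$^*$. The proof for rPCTL describes the relevant path properties by eight unambiguous B\"uchi automata. It then invokes a theorem of Baier et al.~\cite{BKKMW} on such automata, which rests on the spectral theory of non-negative matrices. The proof for rPCTL$^*$ invokes the polynomial-space algorithm for PCTL$^*$.

The usual difficulty in computing the probabilities of a path property is that they satisfy an equation $x = Qx$ with many solutions. One has to analyze the graph of $Q$, add equations, and show that the resulting system has the intended solution and no other. We avoid this by keeping track of a starting vector: the probabilities we need are limits $\lim_n Q^n v$ for a known $v$. Whenever such a limit exists, the Cayley--Hamilton theorem gives a closed formula for it, with no assumption on $Q$ (Lemma~\ref{lem:limit}). Its existence, in turn, can be checked one path at a time.

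For rPCTL, this yields four explicit formulas (Lemma~\ref{lem:stop}), which replace the automata and the theorem about them. For rPCTL$^*$, it yields a single matrix product (Lemma~\ref{lem:product}), which replaces the algorithm for PCTL$^*$. The only algorithms we import are those for matrix arithmetic and the characteristic polynomial. The ingredients have precedents, which we credit in Section~\ref{sec:related}; our contribution is the short proof obtained by combining them.

\section{Preliminaries}
\label{sec:prelim}

Let $AP$ be a finite non-empty set of atomic propositions. A discrete-time Markov chain (DTMC) $\M = (S, s_I, T, \ell)$ has a finite state set $S$, an initial state $s_I$, a stochastic matrix $T \in \mathbb{Q}^{S \times S}$, and a labeling $\ell \colon S \to 2^{AP}$. Rational numbers are written as fractions of binary integers, not necessarily in lowest terms. A path is a sequence $\pi = \pi(0)\pi(1)\cdots$ of states with $T(\pi(n), \pi(n+1)) > 0$ for all $n$, and $\pi[n,\infty)$ is its suffix from position $n$. We write $\mu_s$ for the usual probability measure on paths when the chain is started in $s$.

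An \emph{event} is a measurable set $E$ of paths. Its complement is $\overline{E}$, and $\mu(E)$ is the column vector $(\mu_s(E))_{s \in S}$. We identify a set $A \subseteq S$ with the event $\{\pi \mid \pi(0) \in A\}$, so $\mu(A)$ is the indicator vector $\one_A$. The classical temporal operators act on events:
\begin{align*}
&\Next E = \{\pi \mid \pi[1,\infty) \in E\},\\
&E \Until F = \{\pi \mid \text{for some } n,\ \pi[n,\infty) \in F \text{ and } \pi[j,\infty) \in E \text{ for all } j < n\},\\
&E \Rel F = \overline{\overline{E} \Until \overline{F}}, \qquad \Ev F = S \Until F, \qquad \Alw F = \emptyset \Rel F.
\end{align*}
We write $E_n \to F$ if, for each path $\pi$, we have $\pi \in E_n \Leftrightarrow \pi \in F$ for all sufficiently large $n$. Two facts from probability theory are needed: the \emph{Markov property} $\mu(\Next E) = T\mu(E)$, and \emph{bounded convergence}, by which $E_n \to F$ implies $\mu(E_n) \to \mu(F)$.

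Let $Q$ be a rational square matrix and $D = Q - I$. Write $\det(zI - D) = z^r q(z)$ with $q(0) \neq 0$, and define
\[
Q^\infty = q(D)/q(0).
\]
The powers of $Q$ need not converge. The notation is justified by the next lemma.

\begin{lemma}
\label{lem:limit}
If $v$ is a vector such that $Q^n v$ converges, then the limit is $Q^\infty v$.
\end{lemma}

\begin{proof}
Let $x$ be the limit and $w = Q^\infty v$. From $Qx = x$ we get $Dx = 0$, and thus $Q^\infty x = x$. Hence $Q^n w = Q^\infty Q^n v$ converges to $x$. By the Cayley--Hamilton theorem, $D^r w = 0$, so
\[
Q^n w = (I + D)^n w = \sum\nolimits_{j < r} \tbinom{n}{j} D^j w
\]
is a polynomial in $n$. A convergent polynomial sequence is constant, so $w = Q^0 w = x$.
\end{proof}

Finally, we use the following standard facts. The characteristic polynomial of a rational matrix, sums and products of lists of rational matrices, and quotients and comparisons of rationals are computable in logspace-uniform NC~\cite{Berkowitz,Cook} (one reduces to integers by clearing denominators). Functions in NC are closed under composition, and they are computable in polynomial time and also in polylogarithmic space~\cite{Borodin}. In particular, $Q \mapsto Q^\infty$ is in NC. For rPCTL, only the polynomial time bound is used.

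\section{Robust PCTL}
\label{sec:rpctl}

We first recall rPCTL~\cite{Z} in the notation of events. Its state formulas $\varphi$ and path formulas $\Phi$ are
\begin{align*}
\varphi &::= p \mid \neg\varphi \mid \varphi \wedge \varphi \mid \varphi \vee \varphi \mid \varphi \rightarrow \varphi \mid \prob{\sim\lambda}{\Phi},\\
\Phi &::= \rNext\varphi \mid \rEv\varphi \mid \rAlw\varphi \mid \varphi \rUntil \varphi \mid \varphi \rRel \varphi,
\end{align*}
with $p \in AP$, ${\sim} \in \{<, \le, =, \ge, >\}$, and $\lambda \in [0,1] \cap \mathbb{Q}$. The size $|\varphi|$ counts the distinct subformulas of $\varphi$ and the bits of its longest threshold.

In a state $s$ of a DTMC $\M$, a state formula has a value $V_\M(s,\varphi)$ in
\[
\Bfour = \{1111 \succ 0111 \succ 0011 \succ 0001 \succ 0000\}.
\]
For $k \in \{1,2,3,4\}$, let $\Sat_k(\varphi)$ be the set of states in which the $k$-th bit of this value is $1$. A proposition $p$ has value $1111$ if $p \in \ell(s)$, and $0000$ otherwise. Conjunction is the minimum and disjunction the maximum. Negation sends $1111$ to $0000$ and all other values to $1111$. The implication $t \rightarrow t'$ is $1111$ if $t \preceq t'$, and $t'$ otherwise.

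A path formula determines four events. With $A_k = \Sat_k(\varphi)$ and $B_k = \Sat_k(\psi)$, they are
\begin{equation}
\label{eq:sem}
\begin{aligned}
\Sat_k(\rNext\psi) &= \Next B_k,\\
\Sat_k(\varphi \rUntil \psi) &= A_k \Until B_k,
\end{aligned}
\qquad
\Sat_k(\varphi \rRel \psi) =
\begin{cases}
A_1 \Rel B_1 & \text{if } k = 1,\\
\Ev A_2 \cup \Ev\Alw B_2 & \text{if } k = 2,\\
\Ev A_3 \cup \Alw\Ev B_3 & \text{if } k = 3,\\
\Ev (A_4 \cup B_4) & \text{if } k = 4.
\end{cases}
\end{equation}
The formula $\rEv\psi$ is the case $A_k = S$ of until, and $\rAlw\psi$ is the case $A_k = \emptyset$ of release. Finally, the $k$-th bit of $V_\M(s, \prob{\sim\lambda}{\Phi})$ is $1$ iff $\mu_s(\Sat_j(\Phi)) \sim \lambda$ for some $j \le k$.\footnote{For release and for $\mathcal{P}$ we follow \cite[Section~4]{Z}, where rPCTL is a fragment of rPCTL$^*$ and $\mathcal{P}$ returns the largest truth value that passes the comparison. In \cite[Section~3]{Z}, the outcomes of the four comparisons are themselves taken as the bits. The two conventions agree whenever those bits form an element of $\Bfour$, which is always the case for $\ge$ and $>$. We compute all four probabilities exactly, so the proof works for either convention.}

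\subsection{Path probabilities}

For $H \subseteq S$, let $T_H$ be $T$ with the states of $H$ made absorbing: its rows are those of the identity matrix for states in $H$, and those of $T$ for all other states. Maxima of vectors are taken entrywise.

\begin{lemma}
\label{lem:stop}
For all $A, B \subseteq S$,
\begin{align*}
\mu(A \Until B) &= T_{\overline{A} \cup B}^\infty\, \one_B, &
\mu(\Ev A \cup \Ev\Alw B) &= T_A^\infty \max(\one_A, \mu(\Alw B)),\\
\mu(A \Rel B) &= T_{A \cup \overline{B}}^\infty\, \one_B, &
\mu(\Ev A \cup \Alw\Ev B) &= T_A^\infty \max(\one_A, \mu(\Ev B)).
\end{align*}
\end{lemma}

\begin{proof}
Each identity has the form $\mu(F) = T_H^\infty \mu(E)$, with the following data:
\[
\begin{array}{c|cccc}
F & A \Until B & A \Rel B & \Ev A \cup \Ev\Alw B & \Ev A \cup \Alw\Ev B\\[2pt]
H & \overline{A} \cup B & A \cup \overline{B} & A & A\\[2pt]
E & B & B & A \cup \Alw B & A \cup \Ev B
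\end{array}
\]
Let $\sigma$ be the shift that stops in $H$, i.e., $\sigma(\pi) = \pi$ if $\pi(0) \in H$, and $\sigma(\pi) = \pi[1,\infty)$ otherwise. Put $E_n = \{\pi \mid \sigma^n(\pi) \in E\}$. The event $E_{n+1}$ coincides with $E_n$ on paths starting in $H$, and with $\Next E_n$ on all other paths. So the Markov property gives $\mu(E_n) = T_H^n \mu(E)$. By bounded convergence and Lemma~\ref{lem:limit}, it suffices to show $E_n \to F$.

Suppose that $\pi$ visits $H$, for the first time at position $h$. Then $\sigma^n(\pi) = \pi[h,\infty)$ for all $n \ge h$. For these $n$, in the first two columns, both $\pi \in E_n$ and $\pi \in F$ are equivalent to $\pi(h) \in B$. In the last two columns, both are true.

Suppose that $\pi$ never visits $H$, so $\sigma^n(\pi) = \pi[n,\infty)$ for all $n$. In the first column, $\pi$ avoids $B$ and lies neither in $F$ nor in any $E_n$. In the second, $\pi$ stays in $B$ and lies in $F$ and in every $E_n$. In the last two, $\pi$ avoids $A$, and the claim holds because $\Next^n \Alw B$ increases to $\Ev\Alw B$ and $\Next^n \Ev B$ decreases to $\Alw\Ev B$.
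\end{proof}

\begin{example}
Let the chain alternate between two states, and let $B$ consist of the only one labeled by $p$. The powers of $T$ do not converge, but this needs no special treatment. We have $\det(zI - (T - I)) = z(z+2)$, so $T^\infty = (T + I)/2$. This matrix fixes both $\mu(\Alw B) = 0$ and $\mu(\Ev B) = \one_S$. Hence the four events of $\rAlw p$ have probabilities $0, 0, 1, 1$, and $\prob{\ge 1}{\rAlw p}$ has value $0011$ in both states.
\end{example}

\subsection{Model-checking}

An instance of the model-checking problem consists of a DTMC $\M$, a state formula $\varphi$, and a value $t^* \in \Bfour$. The task is to decide whether $V_\M(s_I,\varphi) \succeq t^*$.

\begin{theorem}[{\cite[Theorem~1]{Z}}]
\label{thm:rpctl}
Model-checking rPCTL over finite DTMCs with rational probabilities is in \ptime.
\end{theorem}

\begin{proof}
We tabulate $V_\M(s,\psi)$ for all states $s$ and all state subformulas $\psi$ of $\varphi$, innermost first. Propositions and Boolean connectives are evaluated by their definitions. For $\psi = \prob{\sim\lambda}{\Phi}$, we compare the entries of the four vectors $\mu(\Sat_k(\Phi))$ with $\lambda$. The sets $A_k$ and $B_k$ in~\eqref{eq:sem} are already known. So each vector is either $T\one_{B_k}$ or is obtained by at most two applications of Lemma~\ref{lem:stop}, as $\Alw B = \emptyset \Rel B$ and $\Ev B = S \Until B$. This takes polynomial time. Only truth values are passed from one subformula to the next, so the whole table is computed in polynomial time.
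\end{proof}

\section{Robust PCTL\boldmath$^*$}

The logic rPCTL$^*$~\cite{Z} has the same grammar for state formulas, but path formulas may be nested:
\[
\Phi ::= \varphi \mid \neg\Phi \mid \Phi \wedge \Phi \mid \Phi \vee \Phi \mid \Phi \rightarrow \Phi \mid \rNext\Phi \mid \rEv\Phi \mid \rAlw\Phi \mid \Phi \rUntil \Phi \mid \Phi \rRel \Phi.
\]
A path formula has a value in $\Bfour$ on each path, and $\Sat_k(\Phi)$ is the event that its $k$-th bit is $1$. A state formula is evaluated in the first state of the path, and the Boolean connectives act on values as before. The temporal operators are given by~\eqref{eq:sem}, where $A_k$ and $B_k$ are now the events of the operands. The operator $\mathcal{P}$, formula size, and the model-checking problem are as in Section~\ref{sec:rpctl}.

\subsection{Path probabilities}

To handle nesting, we compute the joint distribution of all the events involved, adding one event at a time. Call a list $E_1, \ldots, E_m$ of events a \emph{program} if every $E_j$ is given as a set of states or as $\overline{E_a}$, $E_a \cup E_b$, $\Next E_a$, or $E_a \Until E_b$ with $a, b < j$.

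Which of these events contain a path $\pi$ is determined by $\pi(0)$ and by which of them contain $\pi[1,\infty)$. We express this, for the first $i$ events, by a function $f_i \colon S \times \{0,1\}^m \to \{0,1\}^m$. Its value $d = f_i(s,e)$ has $d_j = 0$ for $j > i$ and, for $j = 1, \ldots, i$ in turn,
\begin{equation}
\label{eq:rules}
d_j =
\begin{cases}
\one_A(s) & \text{if } E_j = A \subseteq S,\\
\neg d_a & \text{if } E_j = \overline{E_a},\\
d_a \vee d_b & \text{if } E_j = E_a \cup E_b,\\
e_a & \text{if } E_j = \Next E_a,\\
d_b \vee (d_a \wedge e_j) & \text{if } E_j = E_a \Until E_b.
\end{cases}
\end{equation}
Define matrices $Q_1, \ldots, Q_m$ and a vector $u$, indexed by $S \times \{0,1\}^m$, by
\[
Q_i((s,d),(s',e)) =
\begin{cases}
T(s,s') & \text{if } d = f_i(s,e),\\
0 & \text{otherwise,}
\end{cases}
\qquad
u(s,d) =
\begin{cases}
1 & \text{if } d = 0^m,\\
0 & \text{otherwise.}
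\end{cases}
\]

\begin{lemma}
\label{lem:product}
For every program $E_1, \ldots, E_m$, every state $s$, and every $1 \le j \le m$,
\[
\mu_s(E_j) = \sum\nolimits_{d \,:\, d_j = 1} (Q_m^\infty \cdots Q_1^\infty u)(s,d).
\]
\end{lemma}

\begin{proof}
For a measurable map $g$ from paths to $\{0,1\}^m$, let $\nu(g)$ be the vector whose entry at $(s,d)$ is $\mu_s(\{\pi \mid g(\pi) = d\})$. Define $\tau_i(\pi) \in \{0,1\}^m$ by letting its $j$-th bit be $1$ iff $j \le i$ and $\pi \in E_j$. As $\nu(\tau_0) = u$, it suffices to prove $\nu(\tau_i) = Q_i^\infty \nu(\tau_{i-1})$ for $1 \le i \le m$.

Let $g_0 = \tau_{i-1}$ and $g_{n+1}(\pi) = f_i(\pi(0), g_n(\pi[1,\infty)))$. By the Markov property,
\[
\nu(g_{n+1})(s,d) = \sum\nolimits_{e \,:\, f_i(s,e) = d}\ \sum\nolimits_{s'} T(s,s')\, \nu(g_n)(s',e),
\]
so $\nu(g_n) = Q_i^n \nu(\tau_{i-1})$. By bounded convergence and Lemma~\ref{lem:limit}, it remains to show that each path $\pi$ satisfies $g_n(\pi) = \tau_i(\pi)$ for all sufficiently large $n$.

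The bits above $i$ are always $0$. The rules~\eqref{eq:rules} hold for $s = \pi(0)$, $d = \tau_i(\pi)$, and $e = \tau_i(\pi[1,\infty))$, and the rule for $d_j$ reads no bit above $j$. So, by induction on $n$, the bits of $g_n$ below $i$ are correct on every path. If $E_i$ is not an until, its rule reads no other bits, so bit $i$ is correct for $n \ge 1$. If $E_i = E_a \Until E_b$, then induction on $n$ shows that bit $i$ of $g_n(\pi)$ is $1$ iff there is an $h < n$ with $\pi[h,\infty) \in E_b$ and $\pi[h',\infty) \in E_a$ for all $h' < h$. For sufficiently large $n$, this is equivalent to $\pi \in E_i$.
\end{proof}

\subsection{Model-checking}

For the lower bound, we use that classical PCTL$^*$ model-checking is \pspace-hard. This holds already for deciding whether an LTL formula has probability one~\cite{Vardi,CY}.

\begin{theorem}[{\cite[Theorem~3]{Z}}]
\label{thm:rpctlstar}
Model-checking rPCTL$^*$ over finite DTMCs with rational probabilities is \pspace-complete.
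\end{theorem}

\begin{proof}
We fill the same table as for Theorem~\ref{thm:rpctl}. Consider a subformula $\prob{\sim\lambda}{\Phi}$, where the values of the state subformulas of $\Phi$ are known. The four events $\Sat_k(\Phi)$ occur in a program of length $m = O(|\varphi|)$, built by appending a bounded number of events for each distinct subformula of $\Phi$. Indeed, a state subformula contributes four known sets of states, each bit of a Boolean connective is a fixed Boolean function of at most eight operand bits, and the temporal operators are covered by~\eqref{eq:sem} and the definitions of $\Rel$, $\Ev$, and $\Alw$.

Given $Q_1, \ldots, Q_m$ and $u$ explicitly, comparing the sum in Lemma~\ref{lem:product} with $\lambda$ is in NC: compute all $Q_i^\infty$ in parallel, then multiply, add, and compare. The input to this computation has exponential length, so the computation needs only polynomial space. The input itself is never stored. With all entries padded to the same length, any of its bits can be recomputed from $T$ and~\eqref{eq:rules} in polynomial time. Thus the table can be filled in polynomial space.

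For hardness, we use the reduction of~\cite{Z}. In a PCTL$^*$ formula, express implications by negation and disjunction, and put a dot on every temporal operator. Propositions, $\neg$, $\wedge$, $\vee$, the clauses~\eqref{eq:sem}, and $\mathcal{P}$ all act classically on the first bit, and $1111$ is the only value whose first bit is $1$. By induction, the original formula holds in $s_I$ iff the new one has value $1111$ there.
\end{proof}

\section{Related Work}
\label{sec:related}

The two logics and both theorems are due to Zimmermann~\cite{Z}. We keep his bottom-up evaluation and his description of the robust semantics by classical path properties, which goes back to Tabuada and Neider~\cite{TN}. What we replace is the computation of the probabilities. His proof of Theorem~\ref{thm:rpctlstar} is shorter on the page than ours, because it cites the upper bound for PCTL$^*$, whereas ours also proves that bound.

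Theorem~\ref{thm:rpctl} can also be obtained without automata from the textbook treatment of reachability, repeated reachability, and persistence~\cite[Section~10.1]{BK}. That route uses the theorem that almost every path enters a bottom strongly connected component and visits all its states infinitely often, a decomposition of the graph, and a uniqueness proof for the reachability equations. Lemmas~\ref{lem:limit} and~\ref{lem:stop} need none of these steps.

Making states absorbing is the standard way to treat until~\cite{HJ,BK}. Obtaining persistence probabilities by an iteration that starts from safety probabilities is also known; see Tkachev et al.~\cite[Section~4]{TMKA}. The matrix $Q^\infty$ is a variant of classical polynomial formulas for limiting matrices and eigenprojections; see Gantmacher~\cite{Gantmacher} and Agaev and Chebotarev~\cite{AC}. We claim no novelty for Lemma~\ref{lem:limit} as a statement of linear algebra.

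For LTL, Courcoubetis and Yannakakis~\cite{CY} gave an automata-free algorithm that removes one temporal operator at a time, each time building a new chain from conditional probabilities. Our matrices $Q_i$ are products of the chain with the usual LTL tableau. Couvreur et al.~\cite{CSS} and Baier et al.~\cite{BKKMW} analyze such products through their strongly connected components, and the latter also pass from NC to polynomial space as we do. The closest precedent for Lemma~\ref{lem:product} is the work of Niwi\'nski, Przyby{\l}ko, and Skrzypczak~\cite{NPS}, who express the measure of a language of a weak alternating tree automaton through successive limits of distributions on sets of automaton states. On binary trees the update is quadratic, and they use the first-order theory of the reals. Lemma~\ref{lem:product} is an analogue for paths, where the update is linear and Lemma~\ref{lem:limit} evaluates each limit.

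\section{Conclusion}

The upper bounds for model-checking rPCTL and rPCTL$^*$ follow from the Markov property, bounded convergence, the Cayley--Hamilton theorem, and standard matrix algorithms. In both cases, the events of interest are pointwise limits of events whose probabilities obey a linear recurrence, and the limit of such a recurrence has a closed form.

Our aim has been a simple proof, and we do not claim better running times than those of the known algorithms. The argument also depends on linearity, so it does not carry over directly to Markov decision processes, whose recurrences involve minima and maxima.

\end{document}
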